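\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\underline{c}}
\newcommand{\cu}{\overline{c}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\labelenumi}{\alph{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
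\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Dynamic reinsurance with and without discounting]{Dynamic reinsurance minimizing the cost of capital with and without discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Glauner's discrete-time reinsurance model, an insurer minimizes a recursively defined cost of capital under a budget constraint. The infinite horizon problem has been solved for coherent risk measures and discount factors $\beta<1$. We extend the theory to all $\beta\in(0,1]$. For $\beta<1$, a stationary optimal policy exists for every normalized law-invariant monetary risk measure with the Fatou property which is finite on the multiples of the claim. Our main result needs in addition positive homogeneity, and either bounded claims or comonotonic subadditivity and a tail condition. For distortion risk measures these additional requirements are automatic. We show that the normalized undiscounted cost of capital converges, and that stationary policies are $\eps$-optimal, for all but countably many initial capitals. On bounded sets and up to an arbitrarily small shift of the capital, value iteration converges uniformly in $\beta\in(0,1]$. No ergodicity is assumed. Examples show that for $\beta=1$ exceptional capitals do occur and an exactly optimal policy need not exist.
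\end{abstract}
\maketitle

{\small
\noindent\textsc{Key words:} Optimal reinsurance, recursive risk measure, cost of capital, vanishing discount, recursive game

\noindent\textsc{AMS subject classifications:} 91G05, 91G70, 90C40, 91A15}

\section{Introduction}

A standard way to compare reinsurance treaties is by the solvency capital which the insurer needs after the risk transfer. For a single period, this criterion was studied by \citet{CaiTan} for stop-loss treaties and by \citet{ChiTan} for general treaties and premium principles. \citet{Glauner} formulated a multi-period version. In every period, the insurer buys a treaty out of its current surplus, and a risk measure is applied to the resulting deficit plus $\beta$ times the future cost of capital. For a finite horizon, his Theorem 4.5 allows monetary risk measures and any $\beta\in(0,1]$. For an infinite horizon, his Theorem 5.5 gives convergence of the value iteration and a stationary optimal policy, but only for coherent risk measures and $\beta<1$. It rests on a contraction with modulus $1-(1-\beta)^2$, which gives no information as $\beta$ approaches one.

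The general results on recursive risk measures known to us do not fill these gaps. \citet{BG} replace coherence by comonotonic additivity in monotone models whose costs are bounded from below, whereas here they are unbounded in both directions. Without discounting, \citet{Shen} treat general risk maps under Lyapunov and Doeblin conditions, which lead to a long-run value independent of the initial state. In the reinsurance model, the surplus may drift to $+\infty$ or to $-\infty$, and the long-run value can depend on the initial capital. For robust decision processes with finitely many states, state-dependent values are studied by \citet{WangAtia}. Under a coherent risk measure our problem is a zero-sum stochastic game with compact action sets. The values of such games can diverge even on a finite state space \citep{Vigeral}.

The closest positive results concern the recursive games of \citet{Everett}. For a countable state space and finite action sets, \citet{LiVenel} proved the existence of a uniform value if the finite horizon values are totally bounded in the supremum norm. Their proof builds on \citet{RosenbergVieille} and \citet{SolanVieille} and produces strategies which depend on the history of the states. Such compactness is not available in the reinsurance model.

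We extend Glauner's infinite horizon theorem to the whole range $\beta\in(0,1]$. The elementary part is Theorem \ref{thm:disc}: for $\beta<1$ his finite horizon assumptions suffice, and on a suitable space the contraction modulus is $\beta$. The main result is Theorem \ref{thm:main}. Besides the finite horizon assumptions, it needs positive homogeneity and a condition on large claims. It covers all left-continuous distortion risk measures with $\rho(Y)<\infty$, where $Y$ is the claim, and thus Value-at-Risk and Expected Shortfall. It also covers the coherent risk measures of \citet{Glauner} if $\rho(Y^q)<\infty$ for some $q>1$. For $\beta=1$, the optimal $N$-period cost divided by $N(N+1)/2$ then converges for all initial capitals outside a countable set. At each such capital, one stationary policy is $\eps$-optimal for all long horizons and all $\beta$ near or equal to one simultaneously. On bounded sets, the number of value iteration steps needed for a given accuracy in cost and capital is bounded independently of $\beta$.

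We borrow three ideas from stochastic games: Everett's partly strict supersolutions, the alternation of two strategies used in the papers just cited, and the comparison with half-lines of \citet{Kohlberg} and \citet{RosenbergSorin}. The new ingredient replaces compactness in the supremum norm. A richer insurer can imitate a poorer one, so approximation errors can be paid for with a small amount of extra capital. Hence Helly's selection theorem is enough. We encode the entire alternation in one function of the surplus, which yields a stationary policy.

Sections \ref{sec:risk} and \ref{sec:model} set up the model. Section \ref{sec:disc} treats $\beta<1$ and Section \ref{sec:main} contains the main theorem. In Section \ref{sec:ruin} we relate the undiscounted value to ruin minimization. The examples in Section \ref{sec:ex} show that the $\eps$, the exceptional set and positive homogeneity cannot be omitted.

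\section{Risk measures and premium principles}\label{sec:risk}

Let $\X$ be the set of real random variables on $(\Omega,\mathcal A,\P)$ which are bounded from below, and $\X_+$ the set of non-negative ones. Positive values are losses. A \emph{risk measure} is a law-invariant map $\rho:\X\to(-\infty,\infty]$ and a \emph{premium principle} is a law-invariant map $\pi_R:\X_+\to[0,\infty]$. The words increasing and decreasing are meant in the weak sense.

\begin{definition}
A risk measure $\rho$
\begin{enumerate}
\item is \emph{monetary} if it is monotone and $\rho(X+m)=\rho(X)+m$ for $m\in\R$.
\item is \emph{normalized} if $\rho(0)=0$, and \emph{positive homogeneous} if $\rho(tX)=t\rho(X)$ for $t>0$.
\item is \emph{comonotonic subadditive} if $\rho(X+X')\le\rho(X)+\rho(X')$ whenever $X,X'$ are increasing functions of one random variable.
\item has the \emph{Fatou property} if $\rho(X)\le\liminf_k\rho(X_k)$ whenever $X_k\to X$ a.s.\ and the $X_k$ have a common constant lower bound.
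\end{enumerate}
\end{definition}

The same terms are used for premium principles. A monetary, positive homogeneous and subadditive risk measure is \emph{coherent}. A left-continuous increasing $\gamma:[0,1]\to[0,1]$ with $\gamma(0)=0$ and $\gamma(1)=1$ defines a \emph{distortion risk measure} by $\rho(X)=\int_0^\infty\gamma(\P(X>t))\,dt$ on $\X_+$ and by translation on $\X$. It has all properties in a)--d). Value-at-Risk $\VaR_\alpha$, the lower $\alpha$-quantile, and Expected Shortfall $\ES_\alpha$ are examples.

\begin{remark}
\citet{Glauner} works on $L^p$ and requires the Fatou property for dominated sequences. A monotone normalized functional of this kind extends to $\X$ (or $\X_+$) by $\sup_k\rho(X\wedge k)$. The extension agrees with $\rho$ on $L^p\cap\X$ and has the Fatou property in our sense. It inherits translation invariance and coherence. So his setting is contained in ours.
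\end{remark}

The first lemma ensures that policy values are measurable.

\begin{lemma}\label{lem:meas}
Let $\rho$ be monotone with the Fatou property, $H$ a measurable space, $V$ a random vector in $\R^2$, and $F:H\times\R^2\to\R$ measurable with $F(h,V)\in\X$ for all $h$. Then $h\mapsto\rho(F(h,V))$ is measurable.
\end{lemma}
\begin{proof}
The $\sigma(V)$-measurable random variables with values in $[-j,k]$ form a separable metric space under the $L^1$-distance, and $\rho$ is lower semicontinuous on it. The map $h\mapsto(F(h,V)\wedge k)\vee(-j)$ into this space is measurable, because its distance from any fixed element is measurable by Fubini's theorem. Compose it with $\rho$, let $j\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:choquet}
If $\rho$ has all properties in a)--d), then $\rho(X)\le\int_0^\infty\rho(\1_{\{X>t\}})\,dt$ for $X\in\X_+$.
\end{lemma}
\begin{proof}
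The variables $X_n=2^{-n}\sum_{j=1}^{n2^n}\1_{\{X>j2^{-n}\}}$ converge to $X$. By b) and c), $\rho(X_n)\le2^{-n}\sum_j\rho(\1_{\{X>j2^{-n}\}})$, which is at most the integral. Now apply the Fatou property.
\end{proof}

\section{Dynamic reinsurance model}\label{sec:model}

We use the stationary model of \citet{Glauner}. Claims and premium income of the successive periods are independent copies of a pair $(Y,Z)$ with $Y\ge0$ and $0\le Z\le\bar z<\infty$. A treaty is a retained loss function from
\[ \F=\{f:\R_+\to\R_+\mid f(0)=0,\ f\text{ and }\id-f\text{ increasing}\}, \]
and its price is $\pi_R(f)=\pi_R(Y-f(Y))$. The following conditions are those of Glauner's finite horizon theorem. They are in force throughout.

\begin{assumption}\label{ass:basic}
(i) $\pi_R$ is monotone and normalized, has the Fatou property, and $\bar\pi=\pi_R(Y)<\infty$.

(ii) $\rho$ is monetary and normalized, has the Fatou property, and $\rho(tY)<\infty$ for all $t\ge0$.
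\end{assumption}

Under treaty $f$ the surplus moves from $x$ to $x-\xi_f$, where
\[ \xi_f=f(Y)+\pi_R(f)-Z,\qquad -\bar z\le\xi_f\le Y+\bar\pi. \]
The admissible treaties are $D(x)=\{f\in\F:\pi_R(f)\le x^+\}$. All theorems and proofs also apply to the unconstrained case $D(x)=\F$. As in \citet[Lemma 3.3]{Glauner}, $\F$ is a compact metric space under locally uniform convergence by the Arzel\`a--Ascoli theorem, $(f,y)\mapsto f(y)$ is continuous, and $f\mapsto\pi_R(f)$ is lower semicontinuous by the Fatou property. In particular, $\{(x,f):f\in D(x)\}$ is closed.

A \emph{policy} $\pi=(d_0,d_1,\dots)$ consists of measurable maps which assign a treaty $d_n(h_n)\in D(x_n)$ to each history $h_n=(x_0,f_0,\dots,x_n)$. A \emph{Markov decision rule} is a measurable $d:\R\to\F$ with $d(x)\in D(x)$. We identify it with the \emph{stationary} policy $(d,d,\dots)$. For $\beta\in(0,1]$ and a horizon $N$, let $V^N_{N\pi}=0$ and
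\[ V^N_{n\pi}(h_n)=\rho\big(-X'+\beta V^N_{n+1,\pi}(h_n,f,X')\big),\qquad f=d_n(h_n),\quad X'=x_n-\xi_f. \]
The cost of capital of $\pi$ is $J_{N\pi}=V^N_{0\pi}$, and $J_N=\inf_\pi J_{N\pi}$. We put
\[ a_N=\sum_{k=0}^{N-1}\beta^k=1+\beta a_{N-1},\qquad s_N=\sum_{k=0}^{N-1}(k+1)\beta^k=a_N+\beta s_{N-1},\qquad a_0=s_0=0. \]
By backward induction and Lemma \ref{lem:meas}, $V^N_{n\pi}(h_n)+a_{N-n}x_n$ is bounded and measurable. So the recursion is well defined.

Let $\V$ be the set of decreasing functions $\R\to\R$ of at most linear growth. On $\V$, right-continuity and lower semicontinuity coincide. For $v\in\V$ define the real-valued functions
\begin{gather*}
Lv(x,f)=\rho\big(v(x-\xi_f)\big),\qquad P_dv(x)=Lv(x,d(x)),\qquad Pv(x)=\inf_{f\in D(x)}Lv(x,f),\\
\T_dv=P_d(-\id+\beta v),\qquad \T v=P(-\id+\beta v).
\end{gather*}

\begin{lemma}\label{lem:lsc}
Let $v\in\V$ be right-continuous.
\begin{enumerate}
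\item If $v_k\in\V$ and $\liminf_kv_k\ge v$ on a dense set, then $\liminf_kPv_k\ge Pv$ on $\R$.
\item $Pv$ is decreasing and right-continuous, and $Pv=P_dv$ for some Markov decision rule $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the situation of a), monotonicity and right-continuity give $\liminf_kv_k(y_k)\ge v(y)$ whenever $y_k\to y$. We claim that
\begin{equation}\label{eq:lsc}
\liminf_kLv_k(x_k,f_k)\ge Lv(x,f)\qquad\text{if }(x_k,f_k)\to(x,f).
\end{equation}
Pass to a subsequence which realizes the lower limit and along which $\pi_R(f_k)$ converges. The latter limit is at least $\pi_R(f)$, so $X_k=x_k-\xi_{f_k}$ converges pointwise to some $\hat X\le x-\xi_f$. The variables $v_k(X_k)\wedge v(\hat X)$ converge to $v(\hat X)$. They have a common lower bound, since they dominate $v_k(x_k+\bar z)\wedge v(x+\bar z)$. The Fatou property gives \eqref{eq:lsc}.

Part a) follows by choosing $1/k$-minimizers $f_k$ in the compact set $D(x)$. With $v_k=v$, \eqref{eq:lsc} says that $Lv$ is lower semicontinuous. For a lower semicontinuous function on a closed subset of $\R\times\F$, with $\F$ compact metric, the minimum over the $x$-sections is lower semicontinuous and is attained by a Borel selector \citep[Proposition 7.33]{BS}. Finally, $Pv$ is decreasing because $D(x)$ grows with $x$.
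\end{proof}

Backward induction gives $V^N_{n\pi}(h_n)\ge\T^{N-n}0(x_n)$, with equality for the minimizers from Lemma \ref{lem:lsc} b). We thus recover the finite horizon Bellman equation $J_N=\T J_{N-1}$ of \citet[Theorem 4.5]{Glauner}, and $J_N\in\V$ is right-continuous.

\section{Cost of capital minimization with strict discounting}\label{sec:disc}

In this section $\beta<1$ and $a=1/(1-\beta)$, so that $a_N\uparrow a$ and $s_N\uparrow a^2$. After subtracting the right linear function, the usual contraction argument for bounded costs applies. The set
\[ \BB=\{u-a\id\mid u:\R\to\R\text{ bounded, decreasing and right-continuous}\} \]
is complete under the metric $\|v-v'\|_\infty$.

\begin{theorem}\label{thm:disc}
Let Assumption \ref{ass:basic} hold and $\beta<1$.
\begin{enumerate}
\item $\T$ is a contraction on $\BB$ with modulus $\beta$. Its fixed point $J$ is the only one in $\V$.
\item The limit $J_{\infty\pi}=\lim_NJ_{N\pi}$ exists for every policy $\pi$, and $J=\lim_NJ_N=\inf_\pi J_{\infty\pi}$.
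\item There is a Markov decision rule $d^*$ with $\T_{d^*}J=J$, and each such rule satisfies $J_{\infty d^*}=J$.
\end{enumerate}
\end{theorem}
\begin{proof}
a) Put $\zeta_f=\xi_f+\bar z\ge0$. For $v=u-a\id-a^2\bar z$, translation invariance gives
\begin{equation}\label{eq:shift}
\T v(x)=\inf_{f\in D(x)}\rho\big(a\zeta_f+\beta u(x-\xi_f)\big)-ax-a^2\bar z.
\end{equation}
For $v\in\BB$ the infimum is bounded, decreasing and, by Lemma \ref{lem:lsc}, right-continuous in $x$. Since $\rho$ is monetary, $\|\T v-\T v'\|_\infty\le\beta\|v-v'\|_\infty$ for all $v,v'\in\V$. Hence there is a fixed point $J=u-a\id-a^2\bar z$ in $\BB$. Its part $u$ is non-negative, since \eqref{eq:shift} preserves this property.

Let $v\in\V$ be any fixed point. Iterating $v(x)\ge-(x+\bar z)+\beta v(x+\bar z)$ yields $v\ge-a\id-a^2\bar z$. Choose $b\ge0$ with $v(x)\le b+bx^-$. Using $f=\id$ we obtain inductively
\[ v(x)\le C_n-a_nx+\beta^nbx^-,\qquad C_0=b,\quad C_{n+1}=\beta C_n+\rho((a+b)Y). \]
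So $v+a\id$ is bounded, and $\|v-J\|_\infty\le\beta\|v-J\|_\infty<\infty$ gives $v=J$.

b), c) The functions $U^N_n=V^N_{n\pi}+a_{N-n}x_n+s_{N-n}\bar z$ satisfy $U^N_N=0$ and
\[ U^N_n(h_n)=\rho\big(a_{N-n}\zeta_f+\beta U^N_{n+1}(h_n,f,x_n-\xi_f)\big),\qquad f=d_n(h_n). \]
By backward induction they are non-negative, increasing in $N$ and bounded by $a\rho(a(Y+\bar\pi+\bar z))$. Hence $u_{N\pi}=U^N_0$ converges, and so does $J_{N\pi}$. The functions $u_N=J_N+a_N\id+s_N\bar z$ obey the same recursion with an infimum over $D(x)$. They are decreasing in $x$, lower semicontinuous and increasing in $N$. Thus $\tilde J=\lim_NJ_N$ exists and lies in $\BB$. Lemma \ref{lem:lsc} a) gives $\tilde J\ge\T\tilde J$, and so $\tilde J\ge\lim_n\T^n\tilde J=J$. A rule $d^*$ exists by Lemma \ref{lem:lsc} b). For any such rule, $a_N\le a$ gives inductively
\begin{equation}\label{eq:sandwich}
u_N\le u_{Nd^*}\le u.
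\end{equation}
Therefore $J\le\tilde J\le\inf_\pi J_{\infty\pi}\le J_{\infty d^*}\le J$.
\end{proof}

\section{Cost of capital minimization with arbitrary discount factor}\label{sec:main}

We now allow all $\beta\in(0,1]$. In this and the next section we add the following condition.

\begin{assumption}\label{ass:main}
$\rho$ is positive homogeneous, and at least one of the following holds.

(i) $Y$ is bounded.

(ii) $\rho$ is comonotonic subadditive and $\int_0^\infty\rho(\1_{\{Y>t\}})\,dt<\infty$.
\end{assumption}

For a distortion risk measure the integral equals $\rho(Y)$, so nothing is added to Assumption \ref{ass:basic}. For a coherent risk measure it suffices that $\rho(Y^q)<\infty$ for some $q>1$, because $\1_{\{Y>t\}}\le t^{-q}Y^q$.

The optimal risk of one period's loss,
\[ c(x)=\min_{f\in D(x)}\rho(\xi_f), \]
decreases from $\cu=c(0)$ on $(-\infty,0]$ to $\cl=c(\bar\pi)$ on $[\bar\pi,\infty)$. Without the budget constraint one has $J_N(x)=s_N\cl-a_Nx$, see \citet[Example 7.3]{Glauner}. This suggests the \emph{normalized values}
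\[ g_{N\pi}=\frac{J_{N\pi}+a_N\id}{s_N},\qquad g_N=\frac{J_N+a_N\id}{s_N},\qquad G_\beta=(1-\beta)^2J+(1-\beta)\id\quad(\beta<1). \]
The normalization does not change the ranking of policies at a given horizon. For $\beta<1$ we have $g_N\to G_\beta$, and for $\beta=1$ we have $s_N=N(N+1)/2$. From $(1-\beta)s_N=a_N-N\beta^N$ and $s_N\ge\beta^NN(N+1)/2$ it follows that
\begin{equation}\label{eq:lambda}
\lambda_N:=\frac{a_N}{s_N}\le1-\beta+\frac2{N+1}.
\end{equation}
The Bellman equation becomes $g_1=c$ and
\begin{equation}\label{eq:norm}
g_N(x)=\min_{f\in D(x)}\rho\big(\lambda_N\xi_f+(1-\lambda_N)g_{N-1}(x-\xi_f)\big).
\end{equation}
Likewise, $G_\beta$ is a fixed point of \eqref{eq:norm} with $1-\beta$ in place of $\lambda_N$. All $g_N$ and $G_\beta$ are decreasing and right-continuous with values in $[\cl,\cu]$.

We first list the properties of $P$ on which the proof rests. An \emph{error function} is a continuous increasing map $e:\R_+\to\R_+$.

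\begin{lemma}\label{lem:S}
There is an integrable random variable $W\ge1$ such that $S=P$ has the following properties for all $u,v\in\V$ and $x\in\R$.
\begin{enumerate}
\item[(S1)] $S(tv+m)=tSv+m$ for $t\ge0$ and $m\in\R$.
\item[(S2)] If $e$ is an error function and $u(y)\le v(y)+e(|y-x|)$ for all $y$, then $Su(x)\le Sv(x)+\E e(W)$.
\item[(S3)] $S(v(\cdot-\delta))(x)\le Sv(x-\delta)$ for $\delta\ge0$.
\item[(S4)] $c_S=S(-\id)+\id$ is decreasing, equals $\cu$ on $(-\infty,-\bar\pi]$ and equals $\cl$ on $[\bar\pi,\infty)$.
\end{enumerate}
Properties (S1) and (S2) also hold for every $P_d$.
\end{lemma}
\begin{proof}
(S1) is clear, (S3) follows from $D(x-\delta)\subseteq D(x)$, and (S4) from $c_P=c$. For (S2) let $\bar Y=Y+\bar\pi+\bar z+1$, so that $|\xi_f|\le\xi_f\vee\bar z\le\bar Y$. If $Y$ is bounded, take for $W$ a constant bound of $\bar Y$.

Otherwise consider $t\mapsto\rho(\1_{\{\bar Y>t\}})$. This function is decreasing, equals one for $t<1$, is integrable on $\R_+$, and is right-continuous by the Fatou property. So it is the survival function of an integrable $W\ge1$ on some probability space. Each set $\{e>s\}$ is empty or of the form $\R_+\cap(t,\infty)$. Hence Lemma \ref{lem:choquet} gives $\rho(e(\bar Y))\le\E e(W)$. Since $v(x-\xi_f)$ and $e(\xi_f\vee\bar z)$ are increasing functions of $\xi_f$,
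\[ Lu(x,f)\le\rho\big(v(x-\xi_f)+e(\xi_f\vee\bar z)\big)\le Lv(x,f)+\E e(W). \qedhere \]
\end{proof}

With $e=0$, (S2) says that $S$ is monotone. For $u\in\V$ and $\sigma\ge0$, (S1) and (S2) give the implication
\begin{equation}\label{eq:taylor}
\begin{gathered}
u(y)\le u(x)-\sigma(y-x)+e(|y-x|)\ \text{ for all }y\\
\Longrightarrow\quad Su(x)\le u(x)+\sigma c_S(x)+\E e(W).
\end{gathered}
\end{equation}

By Helly's theorem we can fix $\mu_k\downarrow0$ in $(0,1)$ such that $G^k=G_{1-\mu_k}$ converges to a decreasing right-continuous function $G$ at all continuity points of $G$. With $v_k=(1-\mu_k)G^k-\mu_k\id$, the fixed point equation for $G^k$ reads
\[ Pv_k=G^k-\mu_k\id=v_k+\mu_kG^k. \]
Suppose that decreasing functions $\tilde v_k$ converge to $G$ at its continuity points. Then, for every $\vartheta>0$ and every bounded interval, we have on that interval for all large $k$
\begin{equation}\label{eq:levy}
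\tilde v_k(x)\le G(x-\vartheta)+\vartheta\qquad\text{and}\qquad G(x)\le\tilde v_k(x-\vartheta)+\vartheta.
\end{equation}
To see this, choose a finite set of continuity points which meets each of the intervals $[x-\vartheta,x]$.

\begin{lemma}\label{lem:fixed}
It holds $PG=G$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:lsc} a) gives $PG\le\liminf_kPv_k=G$ at the continuity points of $G$. By right-continuity, $PG\le G$ everywhere.

Conversely, fix $x$ and $\delta>0$ such that $G$ is continuous at $x'=x+\delta$. For large $k$,
\[ v_k(y)\le G(y-\delta)+\delta+\delta|y-x'|,\qquad y\in\R. \]
Indeed, once $\mu_k\le\delta/2$ this holds outside a bounded interval independent of $k$, and on that interval we use \eqref{eq:levy}. By (S1)--(S3), $Pv_k(x')\le PG(x)+\delta(1+\E W)$. Let $k\to\infty$ and then $\delta\downarrow0$.
\end{proof}

Thus $S=P$ also satisfies
\begin{enumerate}
\item[(S5)] $G$ and $G^k$ are decreasing with values in $[\cl,\cu]$, $G^k\to G$ at the continuity points of $G$, $SG=G$, and $Sv_k=v_k+\mu_kG^k$ for $v_k=(1-\mu_k)G^k-\mu_k\id$.
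\end{enumerate}

These properties have a symmetry which turns upper bounds into lower bounds. Define the \emph{reflection} $\check v(x)=-v(-x)$. It is an order-reversing involution of $\V$ which fixes $-\id$. Let $\check Sv$ be the reflection of $S\check v$. If $(S,G,G^k,\cl,\cu)$ satisfies (S1)--(S5), then so does $(\check S,\check G,\check G^k,-\cu,-\cl)$. For (S2), note that its hypothesis implies $\check v\le\check u+e(|\cdot+x|)$. For (S3), the reflection of $v(\cdot-\delta)$ is $u=\check v(\cdot+\delta)$, and
\[ S\check v(-x+\delta)=S(u(\cdot-\delta))(-x+\delta)\le Su(-x). \]
The other properties are immediate, with $c_{\check S}(x)=-c_S(-x)$. Up to and including Lemma \ref{lem:half}, $(S,G,G^k,\cl,\cu)$ denotes any system satisfying (S1)--(S5).

The next lemma provides a substitute for a Lundberg bound which needs only $\E W<\infty$.

\begin{lemma}\label{lem:barrier}
For every $\kappa>0$ there are $K>\bar\pi$, a continuous decreasing $\psi:\R\to(0,1]$ with $\psi=1$ on $(-\infty,K]$ and $\psi(\infty)=0$, and a decreasing $\sigma:(K,\infty)\to(0,\infty)$ with the following property. For each $x>K$ there is an error function $e_x$ with
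\[ \psi(y)\le\psi(x)-\sigma(x)(y-x)+e_x(|y-x|)\quad\text{for all }y,\qquad \E e_x(W)\le\tfrac\kappa2\sigma(x). \]
\end{lemma}
\begin{proof}
For $x>0$ let $\psi_0(x)=\E[W^2/(x+W)]$, which decreases to zero by dominated convergence. Put
\begin{gather*}
\psi(y)=\frac{\psi_0(y\vee K)}{\psi_0(K)},\qquad \sigma(x)=-\frac{\psi_0'(x)}{\psi_0(K)}=\frac{\E[W^2/(x+W)^2]}{\psi_0(K)},\\
e_x(r)=8\sigma(x)\min\Big\{\frac{r^2}x,r\Big\}+\frac{9r^2}{(x+r)^2}.
\end{gather*}
Let $x>K$ and $r=|y-x|$. On $[x/2,\infty)$ we have $\psi\le\psi_0/\psi_0(K)$ and $\psi_0''\le16|\psi_0'(x)|/x$. For $r\le x/2$, the first inequality therefore follows from Taylor's formula. For $r>x/2$ it follows from $e_x(r)\ge1+\sigma(x)r$. Finally,
\[ \E e_x(W)\le\sigma(x)\big(8\,\E\min\{W^2/K,W\}+9\psi_0(K)\big), \]
and the bracket tends to zero as $K\to\infty$.
\end{proof}

\begin{lemma}\label{lem:boundary}
\begin{enumerate}
\item If $\cl<0$, then $G(\infty)=\cl$ and $G^k(x)\to\cl$ as $x\to\infty$, uniformly in $k$. If $\cu>0$, then $G(-\infty)=\cu$ and $G^k(x)\to\cu$ as $x\to-\infty$, uniformly in $k$.
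\item If $\cu<0$, then $G\equiv\cl$. If $\cl>0$, then $G\equiv\cu$.
\end{enumerate}
\end{lemma}
\begin{proof}
By reflection it suffices to prove the first statement of each part. Let $\Phi_ku=S((1-\mu_k)u-\mu_k\id)+\mu_k\id$, so that $\Phi_kG^k=G^k$. If $u\in\V$ is bounded and $\Phi_ku\le u$, then $G^k\le u$. Indeed, for $m=\sup(G^k-u)^+$ we get $G^k\le\Phi_k(u+m)\le u+(1-\mu_k)m$, and so $m=0$.

Take $u=\cl+(\cu-\cl)\psi(\cdot+T)$ with $T\ge0$ and $\psi$ from Lemma \ref{lem:barrier}. For $x+T\le K$ we have $\Phi_ku(x)\le\cu=u(x)$. For $x+T>K$, \eqref{eq:taylor} gives
\[ \Phi_ku(x)-u(x)\le\mu_k\big(c_S(x)-\cl\big)+(1-\mu_k)(\cu-\cl)\,\sigma(x+T)\big(c_S(x)+\tfrac\kappa2\big). \]
For a) let $\kappa=-\cl$ and $T=0$. Then $c_S(x)=\cl$, so the right-hand side is non-positive. Hence $G^k\le u$ for all $k$, and $G\le u$.

For b) let $\kappa=-\cu$ and fix any $T$. The right-hand side is non-positive for $x\ge\bar\pi$. For $K-T<x<\bar\pi$ it is at most $(\cu-\cl)\big(\mu_k-(1-\mu_k)\sigma(\bar\pi+T)\kappa/2\big)$, which is non-positive for large $k$. Thus $G\le u$, and we let $T\to\infty$.
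\end{proof}

If $\cl<0$, we fix from now on $K,\psi,\sigma$ from Lemma \ref{lem:barrier} for $\kappa=-\cl$ and put $\Delta=\cu^+-\cl>0$. For $\eps\in(0,1]$ let
\[ \omega=\begin{cases}\cl+\eps+\Delta\psi,&\text{if }\cl<0,\\ \cu+\eps,&\text{if }\cl\ge0.\end{cases} \]
In both cases $\omega$ takes its maximal value $\cu^++\eps$ on $(-\infty,0]$.

A surplus which stays bounded has normalized cost zero in the limit. To certify a negative value, one has to exclude such stagnation. This is the purpose of the strict inequality in the next definition, which follows \citet{Everett}.

\begin{definition}\label{def:super}
A bounded decreasing function $w\le\omega$ is an \emph{$\eps$-supersolution} if there are $\eta>0$ and an interval $I$ such that
\[ w=\omega\ \text{ outside }I\qquad\text{and}\qquad Sw\le w-\eta\1_{\{w<\eps\}}\ \text{ on }I. \]
Here $I=[-R,R]$ with some $R>K$ if $\cl<0$, and $I=[-R,\infty)$ with some $R>0$ if $\cl\ge0$.
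\end{definition}

The following construction is the central step.

\begin{lemma}\label{lem:super}
For every $\eps\in(0,1]$ there is an $\eps$-supersolution $w$ with
\[ w(x)\le G(x-\eps)+(5+|\cl|)\eps,\qquad|x|\le1/\eps. \]
It is right-continuous if $G$ and all $G^k$ are.
\end{lemma}
\begin{proof}
We construct $w$ as the minimum of finitely many functions, from which right-continuity will be evident. If a function $u$ attains this minimum at $x$, then monotonicity gives $Sw(x)-w(x)\le Su(x)-u(x)$. So it suffices to find, for each $x\in I$, a function $u$ which attains the minimum at $x$ and satisfies
\begin{equation}\label{eq:good}
Su(x)\le u(x)-\eta\1_{\{u(x)<\eps\}}.
\end{equation}

\emph{Case 1: $\cl\ge0$.} Take $w=\min\{\omega,G+2\eps\}$. Both functions are fixed points of $S$ and are at least $\eps$. Moreover $G(-\infty)=\cu$, by Lemma \ref{lem:boundary} if $\cu>0$ and trivially if $\cu=0$. Hence $w=\omega$ near $-\infty$.

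\emph{Preparation for $\cl<0$.} For $x\le K$ we have $S\omega(x)\le\omega(x)$ and $\omega(x)\ge\eps$. For $x>K$, \eqref{eq:taylor} gives $S\omega(x)\le\omega(x)-\Delta|\cl|\sigma(x)/2$. So $\omega$ satisfies \eqref{eq:good} on any bounded interval if $\eta$ is small.

By Lemma \ref{lem:boundary} a) there is $R_1>\max\{K,1/\eps\}$ such that for all $k$
\begin{equation}\label{eq:far}
\omega\le\min\{G,G^k\}+2\eps\quad\text{on }(R_1,\infty),\text{ and also on }(-\infty,-R_1)\text{ if }\cu>0.
\end{equation}
Choose $r>0$ with $\E(W-r)^+\le\eps/4$ and put
\[ \bar v_k(y)=(1-\mu_k)G^k(y)-\mu_k\min\{y,R_1+r\}. \]
These functions converge to $G$ at its continuity points. We consider only $k$ so large that $\bar v_k\ge G^k-\eps/4$ on $\R$. For $x\le R_1$ we have $\bar v_k(x)=v_k(x)$ and $\bar v_k(y)\le v_k(y)+\mu_k(|y-x|-r)^+$ for all $y$. By (S2) and (S5), $S\bar v_k(x)\le\bar v_k(x)+\mu_k(G^k(x)+\eps/4)$. Consequently,
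\begin{equation}\label{eq:strict}
S\bar v_k(x)\le\bar v_k(x)-\mu_k\eps/2\qquad\text{if }x\le R_1\text{ and }\bar v_k(x)\le-\eps.
\end{equation}

\emph{Case 2: $\cl<0$ and $\cu\le0$.} By \eqref{eq:levy} we can fix $k$ with $\bar v_k\le G(\cdot-\eps)+\eps$ on $[-R_1,R_1]$. Take $w=\min\{\omega,\bar v_k+3\eps\}$. Suppose that $w(x)<\omega(x)$. Then $x\le R_1$ by \eqref{eq:far}, and $\bar v_k(x)<-2\eps$ because $\omega\le\eps$. So \eqref{eq:strict} gives \eqref{eq:good}. Since $\bar v_k(-\infty)=\infty$, all such $x$ lie in some interval $[-R,R]$ with $R\ge R_1$.

\emph{Case 3: $\cl<0<\cu$.} Choose $M\in\N$ with $M\eps^2\ge\Delta$ and put $\vartheta=\eps^2/(4M)$. Fix $k$ such that $\bar v_k$ satisfies \eqref{eq:levy} on $[-R_1-1,R_1]$. With $\delta_j=2(M-j)\vartheta$ and $\alpha_j=(5+|\cl|)\eps+j\eps^2$ define
\begin{align*}
A_j(x)&=G(x-\delta_j)+\alpha_j,&&0\le j\le M,\\
B_j(x)&=(1+\eps)\,\bar v_k(x-\delta_j+\vartheta)+\alpha_j+3\eps^2,&&0\le j<M,
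\end{align*}
and
\[ w=\min\{\omega,A_0,B_0,A_1,\dots,B_{M-1},A_M\}. \]
All shifts $\delta_j$ and $\delta_j-\vartheta$ which occur lie in $[0,\eps]$. The required upper bound follows from $w\le A_0$. Furthermore, $A_j\ge G+2\eps$ and $B_j\ge(1+\eps)(G^k-\eps/4)+\alpha_0\ge G^k+2\eps$. So $w$ is bounded, and $w=\omega$ outside $I=[-R_1,R_1]$ by \eqref{eq:far}. The function $A_M$ never attains the minimum, since $A_M\ge\cl+5\eps+\Delta>\omega$.

Let $x\in I$, $j<M$ and $y=x-\delta_j+\vartheta$. If $G(x-\delta_j)<-4\eps$, the first inequality of \eqref{eq:levy} at $y$ gives
\[ B_j(x)\le A_j(x)+\eps G(x-\delta_j)+2\vartheta+3\eps^2<A_j(x). \]
Hence, if $A_j$ attains the minimum at $x$, then $G(x-\delta_j)\ge-4\eps$ and so $A_j(x)\ge\eps$. Since $SA_j\le A_j$ by (S3) and $SG=G$, \eqref{eq:good} holds for $A_j$.

If $\bar v_k(y)>-\eps$, the second inequality of \eqref{eq:levy} at $y+\vartheta=x-\delta_{j+1}$ gives
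\[ A_{j+1}(x)\le\bar v_k(y)+\vartheta+\alpha_j+\eps^2=B_j(x)-\eps\bar v_k(y)-2\eps^2+\vartheta<B_j(x). \]
Hence, if $B_j$ attains the minimum at $x$, then $\bar v_k(y)\le-\eps$. Now (S1), (S3) and \eqref{eq:strict} yield $SB_j(x)\le B_j(x)-\mu_k\eps/2$, which gives \eqref{eq:good} for $B_j$.
\end{proof}

\begin{lemma}\label{lem:half}
For every $\eps$-supersolution $w$ there is $\varphi\in\V$ with $\varphi\ge-\id$ and
\begin{equation}\label{eq:half}
S(\varphi+tw)\le\varphi+(t+1)w\qquad\text{for all }t\ge0.
\end{equation}
If $S=P$ and $w$ is right-continuous, \eqref{eq:half} also holds with $P_d$ in place of $S$ for a Markov decision rule $d$ which does not depend on $t$.
\end{lemma}
\begin{proof}
Choose $\delta>0$ such that $e(r)=\min\{\delta r^2,r\}$ satisfies $\E e(W)\le\eps$. Define $\ell\in\V$ by $\ell=0$ on $I$ and $\ell'=-\min\{1,\delta\dist(\cdot,I)\}$. Then
\[ \ell(y)\le\ell(x)-|\ell'(x)|(y-x)+e(|y-x|),\qquad x,y\in\R. \]
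Put $\Gamma_t=S(\ell+tw)-\ell-tw$. We show that there is $t_0\ge0$ with $\Gamma_t\le w$ on $\R$ for all $t\ge t_0$.

For $x\in I$, (S1) and (S2) give
\[ \Gamma_t(x)\le t\big(Sw(x)-w(x)\big)+\eps\le\eps-t\eta\1_{\{w(x)<\eps\}}. \]
This is at most $w(x)$ if $t\eta\ge\eps+\|w\|_\infty$.

For $x$ to the left of $I$, $w$ is maximal at $x$. So \eqref{eq:taylor} gives $\Gamma_t(x)\le|\ell'(x)|c_S(x)+\eps\le\cu^++\eps=w(x)$.

Points $x$ to the right of $I$ exist only if $\cl<0$. There $w(x)=\omega(x)$, while $w\le\omega$ everywhere. Lemma \ref{lem:barrier} and \eqref{eq:taylor}, with the error function $e+t\Delta e_x$, give
\[ \Gamma_t(x)\le|\ell'(x)|\,\cl+\eps-t\Delta|\cl|\sigma(x)/2. \]
This is at most $\cl+\eps\le w(x)$ for $x\ge R+1/\delta$, where $|\ell'|=1$. The same is true for the remaining $x$ if $t\Delta\sigma(R+1/\delta)\ge2$.

The function $\ell+\id$ is increasing and constant near $-\infty$, hence bounded from below. So $\varphi=\ell+t_0w+m$ has the required properties for a large constant $m$.

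The estimates used only (S1), (S2), the values of $Sw$ on $I$ and those of $c_S$ outside $I$. If $S=P$ and $w$ is right-continuous, Lemma \ref{lem:lsc} b) provides a rule $d$ which minimizes $\rho(w(x-\xi_f))$ for $x\in I$ and $\rho(\xi_f)$ for $x\notin I$. For this rule the same estimates apply to $P_d$.
\end{proof}

We return to the reinsurance model and prove the main result. Recall that $g_N$, $g_{N\pi}$ and $\lambda_N$ depend on $\beta$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:basic} and \ref{ass:main} hold. There is a unique decreasing right-continuous function $G_1:\R\to[\cl,\cu]$ with the following properties.
\begin{enumerate}
\item For every $\eps>0$ there are a stationary policy $d$ and a constant $C$ such that for all $\beta\in(0,1]$, $N\in\N$ and $|x|\le1/\eps$
\[ G_1(x+\eps)-\eps-C\lambda_N\le g_N(x)\le g_{Nd}(x)\le G_1(x-\eps)+\eps+C\lambda_N, \]
where $\lambda_N\le1-\beta+2/(N+1)$.
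\item $G_1$ solves the Bellman equation
\[ G_1(x)=\min_{f\in D(x)}\rho\big(G_1(x-\xi_f)\big),\qquad x\in\R. \]
\item At every continuity point $x$ of $G_1$, hence for all but countably many $x$, we have $\lim_{\beta\uparrow1}G_\beta(x)=G_1(x)$, and for $\beta=1$
\[ G_1(x)=\lim_{N\to\infty}\frac{2J_N(x)}{N(N+1)}=\inf_\pi\liminf_{N\to\infty}g_{N\pi}(x)=\inf_d\limsup_{N\to\infty}g_{Nd}(x)=\inf_ww(x). \]
Here $\pi$ ranges over all policies, $d$ over the stationary ones, and $w$ over the $\eps$-supersolutions for $P$ with $\eps\in(0,1]$.
\item For every $\eps>0$ there is $N_\eps\in\N$, independent of $\beta$, such that each $\beta\in(0,1]$ admits a stationary policy $d$ with
\[ G_\beta(x+\eps)-\eps\le g_N(x)\le g_{Nd}(x)\le G_\beta(x-\eps)+\eps,\qquad N\ge N_\eps,\ |x|\le1/\eps. \]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $G_1=G$. Uniqueness follows from c) and right-continuity. We may assume $\eps\le1$.

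a) Apply Lemmas \ref{lem:super} and \ref{lem:half} to $S=P$ with $\eps/(5+|\cl|+|\cu|)$ in place of $\eps$. This gives $w$, $\varphi$ and $d$, none of which depends on $\beta$. We claim that
\begin{equation}\label{eq:bound}
J_{Nd}\le a_N\varphi+s_Nw,\qquad N\in\N_0,\ \beta\in(0,1].
\end{equation}
For $N=0$ both sides vanish. If \eqref{eq:bound} holds for $N-1$, then $\varphi\ge-\id$ implies
\[ -\id+\beta J_{N-1,d}\le a_N(\varphi+tw),\qquad t=\beta s_{N-1}/a_N. \]
By monotonicity and homogeneity of $\rho$ and by \eqref{eq:half},
\[ J_{Nd}\le a_NP_d(\varphi+tw)\le a_N\varphi+(\beta s_{N-1}+a_N)w. \]
This proves \eqref{eq:bound}. Thus $g_{Nd}\le w+\lambda_N(\varphi+\id)$, which gives the upper bound because $\varphi$ is locally bounded.

The reflected value functions satisfy $\check J_N=\check P(-\id+\beta\check J_{N-1})$. The same two lemmas and the same induction for $\check P$ give $\check J_N\le a_N\tilde\varphi+s_N\tilde w$, where $\tilde w\le\check G(\cdot-\eps)+\eps$ on $[-1/\eps,1/\eps]$. Evaluating at $-x$ yields the lower bound
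\[ g_N(x)\ge G(x+\eps)-\eps-\lambda_N\big(\tilde\varphi(-x)-x\big). \]

b) This is Lemma \ref{lem:fixed}. The minimum is attained by Lemma \ref{lem:lsc} b).

c) In a), let first $N\to\infty$, then $\beta\uparrow1$ if $\beta<1$, and finally $\eps\downarrow0$. In view of \eqref{eq:lambda} and $g_{N\pi}\ge g_N$, this gives all assertions except the last equality. For any supersolution $w$, the induction above with $P$ in place of $P_d$ gives $J_N\le a_N\varphi+s_Nw$. Hence $G_1(x)\le w(x)$. The converse inequality for the infimum follows from Lemma \ref{lem:super}.

d) Take $d$ and $C$ from a) for $\eps/4$. Choose $\beta_0<1$ and $N_0$ such that $C\lambda_N\le\eps/4$ for $\beta\ge\beta_0$ and $N\ge N_0$. For these $\beta$ and $N$, the functions $g_N$, $g_{Nd}$ and $G_\beta$ all lie between $G_1(\cdot+\eps/4)-\eps/2$ and $G_1(\cdot-\eps/4)+\eps/2$ on $[-4/\eps,4/\eps]$. This implies d) for $\beta\in[\beta_0,1]$.

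For $\beta<\beta_0$ take $d=d^*$ and use the notation from the proof of Theorem \ref{thm:disc}. For $N\ge n$ we have $a_N\ge(1-\beta^n)a$. Starting from $u_n\ge0$, positive homogeneity gives by induction on $N$
\[ u_N\ge(1-\beta^n)u-\beta^{N-n}\|u\|_\infty. \]
Take $n=\lfloor N/2\rfloor$. Since $u_N=s_N(g_N+\bar z)$ and $u=a^2(G_\beta+\bar z)$, we obtain with \eqref{eq:sandwich}
\[ \frac{a^2}{s_N}\Big(G_\beta+\bar z-2\beta_0^{\lfloor N/2\rfloor}(\cu+\bar z)\Big)\le g_N+\bar z\le g_{Nd^*}+\bar z\le\frac{a^2}{s_N}(G_\beta+\bar z). \]
The assertion follows because $a^2/s_N\to1$ uniformly in $\beta\le\beta_0$.
\end{proof}

Every constant solves the equation in b). For $\beta=1$, the last formula in c) therefore takes over the role of uniqueness of the fixed point. The proof is based on compactness and gives no explicit bound for $N_\eps$.

\begin{remark}\label{rem:all}
Let $\beta=1$. By a) and right-continuity, $\liminf_Ng_N\ge G_1$ holds everywhere. Suppose in addition that all $\xi_f$ are atomless and that $\rho$ is continuous along uniformly bounded a.s.\ convergent sequences. An example is Expected Shortfall with an atomless income independent of the claims. Then $g_N(x)\to G_1(x)$ for \emph{every} $x$. Indeed, \eqref{eq:norm} and (S2) give for each $f\in D(x)$
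\[ g_N(x)\le(1-\lambda_N)\rho\big(g_{N-1}(x-\xi_f)\big)+\lambda_N\E W. \]
The right-hand side tends to $\rho(G_1(x-\xi_f))$ by c), and we conclude with b).
\end{remark}

\section{Connection to ruin minimization}\label{sec:ruin}

The constant $\cl$ is the optimal risk of one period's loss when every treaty is affordable. The constant $\cu$ is the same quantity when nothing can be spent on reinsurance. Their signs determine the shape of the undiscounted value.

\begin{proposition}\label{prop:shape}
Let Assumptions \ref{ass:basic} and \ref{ass:main} hold.
\begin{enumerate}
\item If $\cu<0$, then $G_1\equiv\cl$. If $\cl>0$, then $G_1\equiv\cu$.
\item If $\cl<0<\cu$, then $G_1=\cl+(\cu-\cl)\Psi$, where $\Psi$ decreases from $\Psi(-\infty)=1$ to $\Psi(\infty)=0$ and
\[ \Psi(x)=\min_{f\in D(x)}\rho\Big(\Psi\big(x+Z-f(Y)-\pi_R(f)\big)\Big),\qquad x\in\R. \]
\end{enumerate}
\end{proposition}
\begin{proof}
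Combine Lemma \ref{lem:boundary} with Theorem \ref{thm:main} b) and (S1).
\end{proof}

If $\cu<0$, the budget constraint has no effect on the long-run value. If $\cl>0$, paid reinsurance has none. In case b) the business is acceptable with reinsurance but not without, and the initial capital matters even in the long run. The equation for $\Psi$ has the form of the optimality equation for the minimal ruin probability, cf.\ \citet{Schael}. The expectation is replaced by $\rho$, and the boundary condition is moved from zero to $-\infty$.

\section{Examples}\label{sec:ex}

All examples have $\beta=1$, the budget constraint, and data satisfying Assumption \ref{ass:basic}. The first one uses the model of \citet[Example 7.4]{Glauner}. It shows that an optimal policy need not exist at a continuity point of $G_1$, even among history-dependent policies.

\begin{example}
Let $Y\sim U(0,1)$, $Z\equiv13/16$, $\pi_R=2\E$, $\rho=\ES_{3/4}$ and $\hat x=1/16$. For $\Q=\P(\cdot\mid Y>3/4)$ we have $\rho\ge\E^\Q$ and $\E^\Q[Y-f(Y)]\le2\pi_R(f)$. Hence
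\begin{equation}\label{eq:Q}
\rho(\xi_f)\ge\E^\Q[\xi_f]\ge\hat x-\pi_R(f),
\end{equation}
and in particular $\cu>0$. The stop-loss treaty $f(y)=y\wedge b$ costs $(1-b)^2$ and satisfies $\xi_f\le(b-\frac14)(b-\frac34)$. So $\cl<0$.

Given $x_0>\hat x$, a stop-loss treaty with a sure profit $\eta>0$ is affordable at all $x\ge x_0$. The Bellman equation gives $G_1(x)\le G_1(x+\eta)$ there. As $G_1(\infty)=\cl$ and $G_1$ is right-continuous, $G_1=\cl$ on $[\hat x,\infty)$.

Since $G_1(-\infty)=\cu$, there is a smallest $x_1$ with $G_1(x_1)=\cl$. A minimizer $f$ in the Bellman equation at $x_1$ must satisfy $\xi_f\le0$ $\Q$-a.s. By \eqref{eq:Q} this forces $x_1=\hat x$. Thus $G_1>\cl$ on $(-\infty,\hat x)$.

For $0<t<1/4$, ceding the layer $[3/4,1-t]$ costs $\hat x-t^2$. From the capital $\hat x-t^2$ it leads to a surplus of at least $\hat x$ unless $Y>1-t$. Therefore $G_1(\hat x-t^2)\le\cl+4t(\cu-\cl)$, and $G_1$ is continuous at $\hat x$.

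Now take any policy $\pi$. Let $f_n$ be its treaty at time $n$ along the history on which the surplus has always been $\hat x$. If $\xi_{f_n}=0$ $\Q$-a.s.\ for all $n$, then $J_{N\pi}(\hat x)\ge-N\hat x$, and so $g_{N\pi}(\hat x)\ge0$ for all $N$. Otherwise let $n$ be the first index for which this fails and put $X'=\hat x-\xi_{f_n}$. By \eqref{eq:Q}, $\Q(X'<\hat x)>0$. For $N>n$,
\[ J_{N\pi}(\hat x)\ge-n\hat x+\E^\Q\big[-X'+J_{N-n-1}(X')\big]. \]
Fatou's lemma and the first statement of Remark \ref{rem:all} give $\liminf_Ng_{N\pi}(\hat x)\ge\E^\Q[G_1(X')]>\cl$. In both cases $\pi$ fails to attain $G_1(\hat x)=\cl$.
\end{example}

Next we show that the exceptional set in Theorem \ref{thm:main} c) is needed, even for the expectation and bounded claims. As in \citet{Vigeral}, the divergence is caused by data which oscillate on finer and finer scales.

\begin{example}
Let $\rho=\E$, $Z\equiv3$ and $\P(Y=4)=\P(Y=6)=1/2$. For $k\in\N$ put $r_k=100^{-k}$ and $N_k=100^{5^k}$. Define $\theta:\R\to[-1,1]$ by $\theta(0)=0$, $\theta(u)=\pm1$ for $\pm u\ge1$,
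\begin{align*}
\theta(r_k)&=N_k^{-1/2},&\theta(-10r_k)&=-N_k^{-2}&&\text{for odd }k,\\
\theta(-r_k)&=-N_k^{-1/2},&\theta(10r_k)&=N_k^{-2}&&\text{for even }k,
\end{align*}
and linear interpolation. This function is continuous and increasing. Let $H:\R_+\to\R_+$ be the inverse of $p\mapsto p+1+\theta(p-1)$, so that $H(0)=0$ and $H(2)=1$. The premium principle
\[ \pi_R(X)=H\Big(\min\big\{\VaR_{1/2}(X),\ \max\{\E X-1,2\}\big\}\Big) \]
is normalized and finite. It is monotone and has the Fatou property, being a continuous increasing function of two such functionals.

A treaty amounts to ceded losses $i_1\in[0,4]$ and $i_2\in[i_1,i_1+2]$ in the two scenarios. Its premium is $p=H(j)$ with $j=\min\{i_1,\max\{\frac{i_1+i_2}2-1,2\}\}\ge\frac{i_1+i_2}2-1$. The two surplus increments are $i_1-1-p\ge i_2-3-p$, and $j-1-p=\theta(p-1)$. Writing the surplus as $1+u$, we obtain four facts.
\begin{enumerate}
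\item[(i)] The mean increment is at most $\theta(u)$.
\item[(ii)] If $u<0$, then $p<1$ and so $j=i_1$. Hence both increments are at most $\theta(u)$.
\item[(iii)] The sure increment $\theta(u)$ is feasible: take $i_1=H^{-1}((1+u)^+\wedge2)$ and $i_2=i_1+2$.
\item[(iv)] At $u=0$ the increments $\pm r$ are feasible for $0\le r\le1$: take $i_1=2+r$ and $i_2=4-r$.
\end{enumerate}
Let $1+U_n$ be the surplus at time $n$, with $U_0=0$. Then $g_{N\pi}(1)=-\sum_{n=1}^N\E U_n/s_N$. Below, $N=N_k$, $r=r_k$ and $n\le N$. Note that $rN\ge1$.

For odd $k$, use (iv) once and (iii) afterwards. After the upward move, $U_n\ge n-\sqrt N-1$. After the downward move, $U_n\ge-r-nN^{-2}\ge-2r$. Hence $g_{N_k}(1)\le-\frac12+o(1)$ along odd $k$.

For even $k$, take any policy. Put $\chi(u)=-1$ for $u<-r$ and $\chi(u)=\min\{1,(u+r)/(10r)\}$ for $u\ge-r$. From a state $u<0$, $\chi$ cannot increase, by (ii). From a state $u\ge0$, the two successors are at most $u'\pm b$ for $u'=u+\theta(u)$ and some $b\ge0$, by (i). The mean of $\chi(u'\pm b)$ is at most $\chi(u')$. This follows from concavity if $u'-b\ge-r$, and otherwise the mean is non-positive. Moreover $\chi(u')\le\chi(u)+N^{-2}/(10r)$. Hence
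\[ \E\chi(U_n)\le\tfrac1{10}+\tfrac1{10rN}\le\tfrac15. \]
Now $\theta\le\chi+N^{-2}+\1_{(-1,-r)}$, and by (ii) the process visits $(-1,-r)$ at most $\sqrt N+1$ times. With (i) we get $\E U_n\le n/5+\sqrt N+2$. So $g_{N_k}(1)\ge-\frac15-o(1)$ along even $k$, and $g_N(1)$ diverges.
\end{example}

Finally, without positive homogeneity the normalized values may diverge at every initial capital.

\begin{example}
Let $\chi(t)=t(2+\sin\log t)/4$ for $t>0$ and $\chi(t)=0$ for $t\le0$. This function is increasing and $1$-Lipschitz. Hence
\[ \rho(X)=\VaR_{1/2}(X)+\chi\big(\VaR_{3/4}(X)-\VaR_{1/2}(X)\big) \]
is a continuous increasing function of two quantiles. It is monetary and normalized and has the Fatou property. Let $\P(Y=0)=\P(Y=1)=1/2$, $Z\equiv0$ and $\pi_R=2\E$. Then $\rho(n\xi_f)=n(1-f(1))+\chi(nf(1))\ge\chi(n)$, with equality for $f=\id$. The Bellman equation gives $J_N(x)=-Nx+\sum_{n=1}^N\chi(n)$. Comparing the sum with an integral, we find
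\[ g_N(x)=\tfrac12+\tfrac1{10}\big(2\sin\log N-\cos\log N\big)+o(1),\qquad x\in\R, \]
which has no limit.
\end{example}

\begin{thebibliography}{99}\small

\bibitem[B\"auerle and Glauner(2022)]{BG}
B\"auerle, N. and Glauner, A. (2022). Markov decision processes with recursive risk measures. \emph{European Journal of Operational Research}, 296(3):953--966.

\bibitem[Bertsekas and Shreve(1978)]{BS}
Bertsekas, D.~P. and Shreve, S.~E. (1978). \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, New York.

\bibitem[Cai and Tan(2007)]{CaiTan}
Cai, J. and Tan, K.~S. (2007). Optimal retention for a stop-loss reinsurance under the VaR and CTE risk measures. \emph{ASTIN Bulletin}, 37(1):93--112.

\bibitem[Chi and Tan(2013)]{ChiTan}
Chi, Y. and Tan, K.~S. (2013). Optimal reinsurance with general premium principles. \emph{Insurance: Mathematics and Economics}, 52(2):180--189.

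\bibitem[Everett(1957)]{Everett}
Everett, H. (1957). Recursive games. In \emph{Contributions to the Theory of Games III}, Annals of Mathematics Studies 39, pages 47--78. Princeton University Press.

\bibitem[Glauner(2020)]{Glauner}
Glauner, A. (2020). Dynamic reinsurance in discrete time minimizing the insurer's cost of capital. arXiv:2012.09648.

\bibitem[Kohlberg(1980)]{Kohlberg}
Kohlberg, E. (1980). Invariant half-lines of nonexpansive piecewise-linear transformations. \emph{Mathematics of Operations Research}, 5(3):366--372.

\bibitem[Li and Venel(2016)]{LiVenel}
Li, X. and Venel, X. (2016). Recursive games: uniform value, Tauberian theorem and the Mertens conjecture ``$\mathrm{Maxmin}=\lim v_n=\lim v_\lambda$''. \emph{International Journal of Game Theory}, 45:155--189. arXiv:1506.00949.

\bibitem[Rosenberg and Sorin(2001)]{RosenbergSorin}
Rosenberg, D. and Sorin, S. (2001). An operator approach to zero-sum repeated games. \emph{Israel Journal of Mathematics}, 121:221--246.

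\bibitem[Rosenberg and Vieille(2000)]{RosenbergVieille}
Rosenberg, D. and Vieille, N. (2000). The maxmin of recursive games with incomplete information on one side. \emph{Mathematics of Operations Research}, 25(1):23--35.

\bibitem[Sch\"al(2004)]{Schael}
Sch\"al, M. (2004). On discrete-time dynamic programming in insurance: exponential utility and minimizing the ruin probability. \emph{Scandinavian Actuarial Journal}, 2004(3):189--210.

\bibitem[Shen et~al.(2015)]{Shen}
Shen, Y., Obermayer, K., and Stannat, W. (2015). On average risk-sensitive Markov control processes. arXiv:1403.3321.

\bibitem[Solan and Vieille(2002)]{SolanVieille}
Solan, E. and Vieille, N. (2002). Uniform value in recursive games. \emph{Annals of Applied Probability}, 12(4):1185--1201.

\bibitem[Vigeral(2013)]{Vigeral}
Vigeral, G. (2013). A zero-sum stochastic game with compact action sets and no asymptotic value. \emph{Dynamic Games and Applications}, 3(2):172--186.

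\bibitem[Wang and Atia(2026)]{WangAtia}
Wang, Y. and Atia, G. (2026). Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792.

\end{thebibliography}
\end{document}
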